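# The critical dimension for subgroup analysis in high-dimensional functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression on many functional predictors when the intercept takes an unknown, diverging number of values. Predictors and errors are Gaussian, curves are fully observed, memberships are nonrandom, and the size parameters grow as powers of the sample size $n$, with boundary exponents excluded. Let $g$ be a lower bound on the subgroup sizes, $K_n$ an upper bound on their number, $\sigma^2$ the error variance, and $d\ll n$ the effective dimension of the coefficient functions. We show that the problem changes character at $d=\max(g,n/K_n^2)$. Below this dimension, convex programs count the subgroups at the same minimal gap between intercepts, including the constant, as if the coefficient functions were known. Above it, the minimal gap is the larger of that benchmark and $2\pi\sigma/\sqrt{\log(n/d)}$, so it can jump. In the latter regime, under a standard lattice hardness assumption, polynomial-time methods need a gap that grows as a power of $n$, and we determine the exponent.

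*AMS 2020 subject classifications:* primary 62R10; secondary 62C20, 62H30.

*Keywords:* Computational lower bound; High-dimensional functional predictors; Phase transition; Subgroup analysis.

## 1. Introduction

Regression of a scalar response on curves is well understood when all subjects follow one model [8, 12]. For heterogeneous populations, Ma and Huang [15] gave each subject its own intercept and fused the intercepts with a concave penalty. Zhang, Zhang, Ma and Fang [23] brought this approach to functional regression, with the numbers of predictors and of subgroups both diverging.

The main theorem of [23] states that some local minimizer of the penalized criterion has the true subgroups, even when the gap $\Delta$ between intercepts tends to zero. It does not say that this minimizer can be found from the data. Its growth condition also keeps the number of fitted coefficients below $n/K^2$, where $K$ is the number of subgroups. A basic question therefore remains: how many functional predictors can be adjusted for before the subgroups become harder to find?

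Without predictors this is a Gaussian mixture problem. Moitra [16] showed that $2\pi/\Delta$ is the critical frequency for resolving $\Delta$-separated points. Together with [17], this gives the order of the gap needed with polynomially many observations; see Qiao et al. [19]. Minimax results for the number of components are available for fixed $K$ [14] and for $\sqrt K\Delta\le\sigma$ [7].

With predictors, the intercepts act as discrete noise. Huber regression handles noise with an atom of mass $1/K$ up to dimension about $n/K^2$ [6]. Diakonikolas et al. [5] proved a statistical query lower bound of order $K^2\sqrt d$, up to logarithms, for such noise in dimension $d$. Their hard distributions contain arbitrarily small groups, which subgroup analysis excludes.

We answer the question in the Gaussian model. Let $g$, $K_n$ and $d$ be as in the abstract, and put $m=\max(g,n/K_n^2)$. Under conditions (C1)–(C4) below we obtain three results.

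First, when $d\ll m$ the predictors cost nothing. A polynomial-time procedure finds the number, intercepts and sizes of the subgroups down to the sharp gap $\Delta^\circ$ that is necessary when the coefficient functions are known. For subgroups of comparable sizes, the admissible dimension is $n/K$ instead of $n/K^2$, and $\Delta^\circ$ tends to zero.

Second, when $m\ll d\ll n$ the sharp gap over all estimators is $\max\{\Delta^\circ,2\pi\sigma/\sqrt{\log(n/d)}\}$. It can be discontinuous in the exponent of $d$.

Third, when $m\ll d\ll n$ we give a polynomial-time procedure that recovers the whole partition at an explicit, polynomially large gap. If continuous learning with errors is hard, no polynomial-time procedure can even count the subgroups at a polynomially smaller gap. An exhaustive search recovers the partition at gap $\log n$.

Section 2 gives the model and the estimators, Section 3 the theorems, and Section 4 a discussion. The proofs are in the Appendix.

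## 2. Counting subgroups in high-dimensional functional regression

### 2.1. Model

We observe
$$y_i=\mu_i+\langle x_i,b\rangle+\epsilon_i,\qquad \langle x_i,b\rangle=\sum_{j=1}^p\int_0^1x_{ij}(t)b_j(t)\,dt,\qquad i\in\{1,\dots,n\}.\tag{1}$$
The nonrandom intercepts $\mu_i$ take the values $\alpha_1<\dots<\alpha_K$, with multiplicities $n_1,\dots,n_K$. We suppose that $K\le K_n$, $g\le n_k\le G$, $\alpha_{k+1}-\alpha_k\ge\Delta$, and that at most $q$ of the $b_j$ are nonzero.

The eigenvalues of each predictor decay at least as fast as $k^{-a}$, and the coefficients of $b_j$ at least as fast as $k^{-\nu}$. Put
$$\theta=a+2\nu-1,\qquad d=q^{1+1/\theta},\qquad m=\max(g,n/K_n^2),\qquad \ell=\log n.$$
Keeping $J$ components of each active predictor leaves an unexplained variance of order $qJ^{-\theta}$. Thus $d$ is the number of scores needed to make this variance bounded.

For $f=(f_1,\dots,f_p)$ write $\|f\|_x^2=\operatorname{Var}\langle x_i,f\rangle$, $\|f_j\|_j^2=\operatorname{Var}\int x_{ij}f_j$ and $s(f)^2=\sigma^2+\|b-f\|_x^2$. The $N(0,s^2)$ density is $\varphi_s$. We write $u\ll v$ if $u/v\le n^{-c}$ for some $c>0$ and all large $n$.

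### 2.2. Estimation

Split the subjects at random into three folds of equal size, up to rounding. Let $\mathcal V_j$ be the span of the leading $J$ empirical eigenfunctions of predictor $j$ in the first fold, omitting those with eigenvalue zero. Let $\mathcal V=\prod_j\mathcal V_j$. For $f\in\mathcal V$, let $r(f)$ be the vector of the $n'$ residuals $y_i-\langle x_i,f\rangle$ in the second fold. Below, $\iota>0$ is a small constant.

*The convex estimator.* Take $J=\lfloor mn^{-\iota}/q\rfloor$, with $\hat b=0$ if $J=0$. Let $\|\cdot\|_{j,n}$ be the empirical version of $\|\cdot\|_j$ in the second fold, and let $\Lambda=\sqrt J+\sqrt{2\log(pn)}$. Define
$$\hat b\in\arg\min_{f\in\mathcal V}\Big[\mathcal R\{r(f)\}+4\Lambda\sum_{j=1}^p\|f_j\|_{j,n}\Big],\qquad \mathcal R(r)=\sum_{i=1}^{n'}\varpi_ir_{(i)},\tag{2}$$
where $r_{(1)}\le\dots\le r_{(n')}$ and $\varpi$ is the following nondecreasing unit vector.

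- If $m=g$, it is constant on the last $\lfloor g/8\rfloor$ coordinates and zero elsewhere.
- Otherwise $\varpi_i\propto 2i-n'-1$, so that $\mathcal R(r)\propto\sum_{i<i'}|r_i-r_{i'}|$.

The loss $\mathcal R$ is a rank dispersion of Jaeckel's type [9], and the second choice is a group version of the rank lasso [21].

*The search estimator.* Take $J=\lceil n^\iota q^{1/\theta}\rceil$. Let $\mathcal F$ consist of the $f\in\mathcal V$ with at most $q$ nonzero components and with coordinates in $n^{-3}\mathbb Z\cap[-\ell,\ell]$.

Let $\mathcal M$ consist of the densities $H*\varphi_t$ with $t\in n^{-3}\mathbb Z\cap(0,n]$. Here $H$ is a probability measure with at most $K_n$ atoms, locations in $n^{-3}\mathbb Z\cap[-n^2,n^2]$ and masses in $\mathbb Z/n'$.

Following Yatracos [22], call a member of $\mathcal M$ *accepted at $f$* if it agrees with the empirical distribution of $r(f)$ to within
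$$\zeta=\ell\{(K_n+dn^{2\iota})/n\}^{1/2}$$
on every set $\{\psi>\psi'\}$ with $\psi,\psi'\in\mathcal M$. Let $\hat t(f)$ be the largest accepted $t$, or $\infty$ if there is none. The estimator $\tilde b$ minimizes $\hat t$ over $\mathcal F$.

### 2.3. Computational algorithm

Let $h=n^{-c_1}$ with $c_1>0$ small, and replace $\Delta$ by $\min(\Delta,\ell)$.

**Step 1.** Compute $\hat b$ if $d\ll m$, and $\tilde b$ if $m\ll d$. Form the residuals $r_i$ of the third fold.

**Step 2.** Consider nonnegative measures $H$ on the points of $n^{-2}\mathbb Z$ within distance $\ell$ of a residual. Find the largest $t\in n^{-2}\mathbb Z\cap(0,\ell]$ for which some $H$ satisfies
$$\Big|\sqrt{(H*\varphi_t)(I)}-\sqrt{\#\{i:r_i\in I\}}\Big|\le\ell\quad\text{for every interval }I.\tag{3}$$
Call the resulting pair $(\hat H,\hat t)$.

**Step 3.** Repeatedly choose a maximizer $z$ of $\hat H([z-h,z+h])$ among the points at distance at least $\Delta-2h$ from all earlier choices. Stop when the maximum is below $g/6$. The chosen points, in increasing order, are $\hat\alpha_1,\dots,\hat\alpha_{\hat K}$. Put $\hat n_k=3\hat H([\hat\alpha_k-3h,\hat\alpha_k+3h])$.

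**Remark 1.** The constraints (3) are linear in $H$, and only intervals with endpoints at residuals or at $\pm\infty$ need checking. With $\hat b$ in Step 1, the algorithm therefore runs in time polynomial in $n$ and $p$, given the inner products of the curves. It does not use $\sigma$. Choosing the largest compatible variance goes back to Lindsay [13].

## 3. Theoretical properties

Let $(v_{jk},\phi_{jk})_{k\ge1}$ be the eigenpairs of the covariance operator of $x_{ij}$, and write $b_j=\sum_k\beta_{jk}\phi_{jk}$. Fix $\sigma>0$, $a>1$, $\nu>1/2$ and $C_0\ge1$.

**(C1)** The $x_i$ are independent copies of a centred Gaussian element of $L^2[0,1]^p$, and $C_0^{-1}\sum_j\|f_j\|_j^2\le\|f\|_x^2\le C_0\sum_j\|f_j\|_j^2$ for all $f$. The $\epsilon_i$ are independent $N(0,\sigma^2)$ variables, independent of the $x_i$.

**(C2)** $v_{jk}\le C_0k^{-a}$ and $|\beta_{jk}|\le C_0v_{jk}^{\nu/a}$. At most $q$ of the $b_j$ are nonzero.

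**(C3)** $K\le K_n$, $g\le n_k\le G$, $\alpha_{k+1}-\alpha_k\ge\Delta$ and $|\alpha_k|\le n^2$.

**(C4)** The logarithms of $g,G,K_n,q$, divided by $\ell$, converge. Moreover
$$1\ll g\le n/K_n\le G/10,\quad G\le n,\quad 1\ll K_n,\quad 1\le q\le p,\quad \log p\le n^{o(1)},\quad d\ll n.$$
Either $G\ll g^2$ or $g^2\ll G$, and either $d\ll m$ or $m\ll d$.

**Remark 2.** Condition (C2) follows from the decay conditions in [23] and requires no spacing of the eigenvalues. The inequality in (C1) plays the role of their condition (C7). Gaussianity and fully observed curves are stronger assumptions than theirs. Their growth condition forces $K=o(n^{1/3})$ and subgroups larger than $\sqrt n$, and (C4) requires neither.

Let $\mathcal P(\Delta)$ be the class of models (1) satisfying (C1)–(C3). Define
$$\Delta^\circ=\begin{cases}2\pi\sigma/\sqrt{\log(g^2/G)},&G\ll g^2,\\ \sigma\sqrt{2\log(G/g^2)},&g^2\ll G,\end{cases}\qquad
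\Delta^*=\begin{cases}\Delta^\circ,&d\ll m,\\ \max\{\Delta^\circ,\ 2\pi\sigma/\sqrt{\log(n/d)}\},&m\ll d.\end{cases}$$

**Theorem 1.** *Assume (C4) and fix $\delta\in(0,1)$.*

*(i) Let $\Delta\ge(1+\delta)\Delta^*$, and let $\iota$ and then $c_1$ be small enough. There is $c>0$ such that, with probability tending to one uniformly over $\mathcal P(\Delta)$,*
$$\hat K=K,\qquad\max_k|\hat\alpha_k-\alpha_k|\le n^{-c},\qquad\max_k|\hat n_k/n_k-1|\le n^{-c},$$
*and the estimator in Step 1 is within $n^{-c}$ of $b$ in $\|\cdot\|_x$. If $d\ll m$, the running time is polynomial.*

*(ii) If $\Delta\le(1-\delta)\Delta^*$, then every estimator $\hat K$ satisfies $\liminf_n\sup_{\mathcal P(\Delta)}\Pr(\hat K\ne K)\ge1/2$. If $\Delta\le(1-\delta)\Delta^\circ$, this holds even when $b=0$ is known.*

**Remark 3.** Take $K_n=n^{1/4}$, $g=n^{3/4}$ and $G=10g$. Then $\Delta^*$ does not depend on $d$ while $d\ll n^{3/4}$, and it jumps by a factor $\sqrt3$ as the exponent of $d$ crosses $3/4$.

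At a vanishing gap, one can count the subgroups but cannot find their members. Exchanging two subjects between subgroups at distance $\Delta$ changes the law of the data by a Kullback–Leibler divergence of only $\Delta^2/\sigma^2$. In particular, no statistic can then reliably select the local minimizer whose existence is proved in [23].

For the computational lower bound we use the hardness of continuous learning with errors.

**(C5)** Let $\omega$ be uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$. Consider polynomially many pairs $(\xi_i,z_i)$ with independent $\xi_i\sim N(0,I_k)$. In the planted case, $z_i=\xi_i^\top\omega+e_i \bmod 1$ with independent $e_i\sim N(0,k^{-C})$. In the null case, the $z_i$ are uniform on $[0,1)$ and independent of everything else. For every fixed $C>0$, no randomized polynomial-time algorithm distinguishes the two cases with constant advantage for all large $k$.

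Bruna et al. [3] proved that a violation of (C5) yields polynomial-time quantum algorithms that approximate the worst-case lattice problems GapSVP and SIVP within polynomial factors. As is customary, we suppress the rounding of real numbers to polynomially many digits. Put
$$B=\big[\min\{q,(d/m)^\theta\}\big]^{1/2}.$$

**Theorem 2.** *Assume (C4) and $m\ll d$, so that $B\gg1$. Fix $\delta>0$.*

*(i) If $\Delta\ge n^\delta B$, a polynomial-time procedure recovers the partition of the subjects exactly, with probability tending to one uniformly over $\mathcal P(\Delta)$. Without a limit on time, $\Delta\ge\log n$ suffices.*

*(ii) Suppose that (C5) holds, $p\le n^{O(1)}$, and the parameters of the class are computable in polynomial time. If $\Delta\le n^{-\delta}B$, every randomized polynomial-time estimator $\hat K$ satisfies $\limsup_n\sup_{\mathcal P(\Delta)}\Pr(\hat K\ne K)\ge1/2$.*

**Remark 4.** The form of $m$ can be explained informally. Until $b$ is known accurately, the residuals show only a blurred outline of the intercept distribution. Across the sample, the body of this outline carries information of order at least $n/K^2$ about a shift. Its edge carries information of order at least $g$, because the outermost subgroup cannot be small. The two losses in (2) use these two sources. When both are smaller than $d$, only the fine periodic structure remains, and exploiting it is a lattice problem.

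## 4. Conclusions

In the Gaussian model, $\max(g,n/K_n^2)$ is the dimension up to which functional predictors can be adjusted for at no cost in resolution or in computation. Beyond it the statistical threshold can jump, and under (C5) efficient methods lose a power of $n$. This includes every polynomial-time implementation of pairwise fusion.

The results are asymptotic, and the procedures use $g,K_n,q,\theta$ and $\Delta$ as inputs. We have not treated the boundary exponents, non-Gaussian designs, discretely observed curves, or memberships that depend on the predictors.

## Appendix

Constants $c,C>0$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one uniformly over the class. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. The letters $Z,Z'$ denote independent standard normal variables or vectors.

## Appendix A. Results quoted from the literature

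**(F1)** (Koltchinskii and Lounici [11].) Let $\hat\Sigma$ be the sample covariance of $n$ independent centred Gaussian elements of a Hilbert space with covariance $\Sigma$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\hat\Sigma-\Sigma\|\le C\|\Sigma\|(\sqrt u+u),\qquad u=(\operatorname{tr}\Sigma/\|\Sigma\|+t)/n.$$

**(F2)** (Gordon's inequality, in the form of [20, Theorem 3].) For a standard Gaussian matrix $\mathbf G$, a continuous $\psi$, and $v,w$ ranging over compact sets,
$$\Pr\big[\min_v\max_w\{w^\top\mathbf Gv+\psi(v,w)\}<t\big]\le2\Pr\big[\min_v\max_w\{|v|w^\top Z+|w|v^\top Z'+\psi(v,w)\}\le t\big].$$

**(F3)** (Montgomery and Vaughan [18].) If the real numbers $\lambda_k$ are $\Delta$-separated, then
$$\int_{-\Omega}^\Omega\Big|\sum_kc_ke^{i\lambda_kt}\Big|^2dt\ge(2\Omega-2\pi/\Delta)\sum_k|c_k|^2.$$

## Appendix B. Auxiliary lemmas and proof of Theorem 1

By Hoeffding's inequality, w.h.p. each fold contains $n_k\{1/3+O(\sqrt{\ell/g})\}$ members of subgroup $k$, for all $k$. In the upper bounds we condition on such a split. Let $b^\circ_j$ be the $L^2$ projection of $b_j$ on $\mathcal V_j$.

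**Lemma 1.** *If $1\le J\ll n$ and $0<\iota<2\nu-1$, then w.h.p. $\|b-b^\circ\|_x^2\le Cq(J^{-\theta+\iota}+\ell/n)$.*

**Proof.** Fix an active predictor, with covariance $\Sigma$ and first-fold sample covariance $\hat\Sigma$. Let $Q$ project on $\mathcal V_j^\perp$, and put $\lambda=J^{-a}$. We have $\operatorname{tr}\{\Sigma(\Sigma+\lambda)^{-1}\}\le CJ$. Apply (F1) to $x_{ij}$ and to $(\Sigma+\lambda)^{-1/2}x_{ij}$. With probability at least $1-2n^{-2}$,
$$\|\hat\Sigma-\Sigma\|\le C\sqrt{\ell/n},\qquad\tfrac12(\Sigma+\lambda)\preceq\hat\Sigma+\lambda\preceq\tfrac32(\Sigma+\lambda).$$
Hence the $(J+1)$st eigenvalue of $\hat\Sigma$ is at most $C\lambda$, and $\|Q\Sigma Q\|\le C\lambda$.

Put $e_r=\|Q\Sigma^r\|$. We claim that $\lambda e_r^2\le C(\lambda^{1+2r}+\ell/n)$ for each fixed $r\ge0$. Jensen's inequality gives $e_r\le e_{r'}^{r/r'}$ for $r\le r'$, which proves the claim for $r\le1/2$. For $r\ge1$, the identity $Q\Sigma=Q\hat\Sigma Q+Q(\Sigma-\hat\Sigma)$ gives
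$$e_r\le C\lambda e_{r-1}+C\sqrt{\ell/n}.$$
For $1/2<r<1$, use $e_r\le e_1^r$. Since $(1+2r)(1-r)\le1$,
$$\lambda(\ell/n)^r\le(\lambda^{1+2r})^{1-r}(\ell/n)^r\le\lambda^{1+2r}+\ell/n.$$
So the claim holds for $r<1$, and the recursion extends it to all $r$.

Take $r=(2\nu-1-\iota)/(2a)$. By (C2), $b_j=\Sigma^rw$ with $\|w\|_{L^2}\le C$. Thus $\|Qb_j\|_j^2\le C\lambda e_r^2$, and $\lambda^{1+2r}=J^{-\theta+\iota}$. Sum over the active predictors and use (C1). □

**Lemma 2.** *For small $\iota$, w.h.p. $\|\hat b-b\|_x^2\le n^{(\theta+2)\iota}B^2+n^{-c}$. No lower bound on $\Delta$ is needed.*

**Proof.** Note that $B^2=q\min(1,q/m)^\theta$. If $J=0$, the claim follows from $\|b\|_x^2\le Cq$. Let $J\ge1$ and condition on the first fold.

We can write $r(f)=\mu+\mathbf Gv(f)$, where $\mathbf G$ is a standard Gaussian matrix and $v$ is affine and injective, with $|v(f)|=s(f)$ and $|v(f)-v(f')|=\|f-f'\|_x$. Also $\mathcal R(r)$ is the maximum of $w^\top r$ over the permutations $w$ of $\varpi$, so it is convex and 1-Lipschitz.

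Let $\Psi(t)=\mathrm E\,\mathcal R(\mu+tZ)$. We first show that
$$\Psi(t)-\Psi(0)\ge2c\sqrt m\,t,\qquad t\ge0.\tag{B.1}$$
For the first choice of $\varpi$, form $\lfloor g/8\rfloor$ disjoint pairs in the subgroup with the largest intercept, and take the larger entry of each pair. This gives $\Psi(t)\ge\Psi(0)+t\sqrt{\lfloor g/8\rfloor/\pi}$.

For the second choice, each of at least $cn^2/K_n$ pairs within subgroups gains $2t/\sqrt\pi$ in expectation. No other pair loses, by Jensen's inequality, and the normalizing constant is at most $n^{3/2}$. This proves (B.1). By convexity, every slope of $\Psi$ on $[0,\infty)$ is at least $2c\sqrt m$.

Let $t_0=s(b^\circ)$ and $t_1=t_0(1+m^{-1/4})$. By Gaussian concentration, w.h.p. $|\mathcal R(\mu+tZ)-\Psi(t)|\le t_0\ell$ at $t_0$ and $t_1$. Convexity in $t$ then gives
$$\mathcal R(\mu+tZ)\ge\Psi(t_0)-t_0\ell+c\sqrt m\,(t-t_0),\qquad t\ge t_1.$$
A union bound over $p$ subspaces of dimension at most $J$ shows that w.h.p., for all $f$,
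$$v(f)^\top Z'\ge-t_0\ell-\Lambda\sum_j\|f_j-b_j^\circ\|_j.$$
Apply (F2) on an increasing sequence of compact sets. W.h.p., every $f\in\mathcal V$ with $s(f)\ge t_1$ satisfies
$$\mathcal R\{r(f)\}\ge\Psi(t_0)-3t_0\ell+c\sqrt m\{s(f)-t_0\}-\Lambda\sum_j\|f_j-b_j^\circ\|_j.$$
Also w.h.p. $\mathcal R\{r(b^\circ)\}\le\Psi(t_0)+t_0\ell$. By (F1), w.h.p. $\|\cdot\|_{j,n}$ and $\|\cdot\|_j$ agree within a factor 2 on every $\mathcal V_j$.

Suppose that such an $f$ does at least as well as $b^\circ$ in (2). The penalty absorbs the inactive components, and we obtain
$$c\sqrt m\{s(f)-t_0\}\le4t_0\ell+9\Lambda\sum_{j:b_j\ne0}\|f_j-b_j^\circ\|_j\le4t_0\ell+C\Lambda\sqrt q\,s(f).$$
Since $\Lambda^2q\ll m$, it follows that $s(f)\le t_0(1+n^{-c})$. So a minimizer exists, and $\|\hat b-b\|_x^2\le2\|b^\circ-b\|_x^2+n^{-c}$. Lemma 1 completes the proof. □

The next lemma constructs nonnegative test functions that vanish at the intercepts. Such certificates are standard in super-resolution [4], and a Gaussian window is also used in [19].

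**Lemma 3.** *Let $(1+\delta)\Delta^*\le\Delta\le\ell$ and $\sigma\le s\le\sigma+1/\ell$. For $z\in\mathbb R$ put $P_z(x)=\prod_{k:|\alpha_k-z|<\Delta}(x-\alpha_k)^2$. There are a constant $\kappa>0$, a number $A\ge1$ and functions $u_z\ge0$ with the following properties.*

*(a) $u_z(x)=1+O(\sqrt\ell\,|x-z|)$, and $u_z(\alpha_k)=0$ whenever $|\alpha_k-z|\ge\Delta$.*

*(b) Each $u\in\{u_z,P_zu_z\}$ equals $\tilde u*\varphi_s$, where $|\tilde u(x)|+|\tilde u'(x)|\le\ell^CAe^{-(x-z)^2/(3\kappa^2)}$.*

*(c) If $G\ll g^2$, then $A^2\ll g^2/G$, and also $A^2\ll n/d$ when $m\ll d$. If $g^2\ll G$, then $A=O(1)$ and $\sqrt G\exp\{-(\Delta-1)^2/(4s^2+4\kappa^2)\}\ll g$.*

*(d) If $H'=H*\varphi_t$, with $H$ a finite nonnegative measure and $t\ge h^3$, then $\int u_{\alpha_k}dH'\le Ch^{-6}\int P_{\alpha_k}u_{\alpha_k}dH'$.*

**Proof.** Fix $\delta'>0$ and let $\Omega=(1+\delta')\pi/\Delta\le C\sqrt\ell$. The set $\{z\}\cup\{\alpha_k:|\alpha_k-z|\ge\Delta\}$ is $\Delta$-separated. By (F3), the Gram matrix of its exponentials on $[-\Omega,\Omega]$ has smallest eigenvalue at least $2\pi\delta'/\Delta$.

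The dual basis therefore gives a function $F(x)=\int_{-\Omega}^\Omega\psi(t)e^{itx}dt$ that equals 1 at $z$ and 0 at the other points of the set. It has $\|\psi\|_2^2\le\Delta/(2\pi\delta')$, so $\|\psi\|_1\le C$. Put $V=s^2+\kappa^2$ and
$$u_z(x)=|F(x)|^2e^{-(x-z)^2/(2V)}.$$
Then (a) holds.

For (b), translate so that $z=0$. The function $|F|^2$ is a superposition of $e^{itx}$, $|t|\le2\Omega$, with total weight at most $C$. Direct integration gives
$$e^{itx-x^2/(2V)}=\varphi_s*\Big[\frac{\sqrt V}\kappa\exp\Big\{-\frac{(x-iVt)^2}{2\kappa^2}-\frac{Vt^2}2\Big\}\Big].$$
The exponential in brackets has modulus $\exp\{-x^2/(2\kappa^2)+Vs^2t^2/(2\kappa^2)\}$. The polynomial $P_z$ has degree at most 4 and coefficients $O(\ell^4)$. Multiplying the left side by it amounts to applying $P_z(-i\partial_t)$, which contributes only polynomial factors in $x$ and $t$. Thus (b) holds with
$$A=\exp\{2\pi^2(1+\delta')^2(1+s^2/\kappa^2)s^2/\Delta^2\}.$$

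Part (c) now follows from the definition of $\Delta^*$. When $G\ll g^2$, take $\delta'$ small and $\kappa$ large. When $g^2\ll G$, take $\kappa^2=\delta\sigma^2/2$.

For (d), put $r=h^3$ and note that $\varphi_t(x-2r)+\varphi_t(x+2r)\ge2e^{-2}\varphi_t(x)$. Hence
$$H'\{|x-\alpha_k|\le r\}\le CH'\{r\le|x-\alpha_k|\le3r\}.$$
On both sets $1/2\le u_{\alpha_k}\le2$. Outside the first set, $P_{\alpha_k}(x)=(x-\alpha_k)^2\ge r^2$. This gives (d). □

**Lemma 4.** *If $m\ll d$, $\Delta\ge(1+\delta)\Delta^*$ and $\iota$ is small, then w.h.p. $\|\tilde b-b\|_x\le n^{-c}$.*

**Proof.** We may assume $\Delta\le\ell$. Condition on the first fold, and let $\bar\Gamma$ be the empirical distribution of the intercepts in the second. The empirical distribution of $r(f)$ has mean $\Pi_f=\bar\Gamma*\varphi_{s(f)}$, and $s(f)\le C\sqrt n$ on $\mathcal F$.

We have $\log|\mathcal M|\le CK_n\ell$ and $\log|\mathcal F|\le dn^{2\iota}$. By Hoeffding's inequality, w.h.p. these empirical distributions are within $\zeta/2$ of their means on all the test sets, for all $f\in\mathcal F$.

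Rounding the parameters of $\Pi_f$, with the scale rounded upward, gives an accepted member of $\mathcal M$ within $Cn^{-3}$ of $\Pi_f$ in $L^1$. Thus $\hat t(f)\ge s(f)$. By Scheffé's identity, every member accepted at $f$ is within $5\zeta$ of $\Pi_f$ in $L^1$.

Let $f^\circ\in\mathcal F$ be a rounding of $b^\circ$. Since $\theta>1$, Lemma 1 gives $s:=s(f^\circ)\le\sigma+n^{-c}$. Let $H$ attain $\hat t(f^\circ)$, put $t_*^2=\hat t(f^\circ)^2-s^2$, and let $H'=H*\varphi_{t_*}$, with $H'=H$ if $t_*=0$.

The functions $\sum_ku_{\alpha_k}$ and $\sum_kP_{\alpha_k}u_{\alpha_k}$ have $\bar\Gamma$-integrals 1 and 0. By Lemma 3(b) and the separation of the $\alpha_k$, each is the convolution of $\varphi_s$ with a function bounded by $\ell^CA$. Hence
$$\int\sum_ku_{\alpha_k}\,dH'\ge1-\ell^CA\zeta,\qquad\int\sum_kP_{\alpha_k}u_{\alpha_k}\,dH'\le\ell^CA\zeta.$$
Since $g^2/G\le g\le n/K_n$, Lemma 3(c) gives $A\zeta\ll1$ for small $\iota$. For small $c_1$, Lemma 3(d) then forces $t_*<h^3$. Therefore
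$$s(\tilde b)^2\le\hat t(\tilde b)^2\le\hat t(f^\circ)^2\le s^2+h^6.\qquad\square$$

**Proof of Theorem 1(i).** Condition on the first two folds. The residuals of the third fold are independent $N(\mu_i,s^2)$ variables, and Lemma 2 or Lemma 4 gives $\sigma\le s\le\sigma+n^{-c}$. Let $n_k'$ be the subgroup sizes in this fold. Put $\Gamma=\sum_kn_k'\delta_{\alpha_k}$ and $\Pi=\Gamma*\varphi_s$.

*Step 1: accuracy of the fitted measure.* Divide the line into at most $n$ intervals of $\Pi$-mass one. Bernstein's inequality on their consecutive unions shows that w.h.p.
$$\Big|\sqrt{\#\{i:r_i\in I\}}-\sqrt{\Pi(I)}\Big|\le C\sqrt\ell\quad\text{for all intervals }I.$$
So a rounding of $(\Gamma,s)$ satisfies (3), and $\hat t\ge s$. Put $t_*^2=\hat t^2-s^2$ and $H'=\hat H*\varphi_{t_*}$. Then
$$|\{(H'-\Gamma)*\varphi_s\}(I)|\le4\ell\sqrt{\Pi(I)}+4\ell^2.$$
If $I$ has endpoints $z$ and $z+x$, then
$$\sqrt{\Pi(I)}\le\sum_k\sqrt{n_k}\exp\{-(|\alpha_k-z|-|x|)_+^2/(4s^2)\}.$$
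For $y\ge0$ we have $(y-|x|)_+^2/s^2+x^2/\kappa^2\ge y^2/(s^2+\kappa^2)$. Integration by parts and Lemma 3(b) now give, for $u\in\{u_z,P_zu_z\}$,
$$\Big|\int u\,d(H'-\Gamma)\Big|\le\mathcal E(z):=\ell^CA\Big[1+\sum_k\sqrt{n_k}\exp\Big\{-\frac{(\alpha_k-z)^2}{4(s^2+\kappa^2)}\Big\}\Big].$$
By Lemma 3(c), for small $c_1$ and every $n_*\ge g$,
$$\mathcal E(z)\le h^{10}n_*\quad\text{if }|z-\alpha_k|\ge\Delta-1\text{ for all }k\text{ with }n_k>n_*.\tag{B.2}$$

*Step 2: localization.* Take $z=\alpha_k$ and $n_*=n_k$. Then
$$\int u_{\alpha_k}dH'=n_k'+O(h^{10}n_k),\qquad\int(x-\alpha_k)^2u_{\alpha_k}dH'\le h^{10}n_k.$$
Lemma 3(d) gives $t_*<h^3$. Thus $H'$ is obtained from $\hat H$ by moving all but a negligible mass a distance at most $h^2$.

By Lemma 3(a), $H'$ gives mass $n_k'+O(h^2n_k)$ to $\{|x-\alpha_k|\le h^3\}$, and mass $O(h^4n_k)$ to the rest of $\{|x-\alpha_k|\le6h\}$. Consequently
$$\hat H(I)=n_k\{1/3+O(h^2)\}\quad\text{if }[\alpha_k-h,\alpha_k+h]\subset I\subset[\alpha_k-5h,\alpha_k+5h].\tag{B.3}$$
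Now let $z$ be at distance at least $2h$ from every $\alpha_k$. Then $P_zu_z\ge h^4/32$ on $\{|x-z|\le3h/2\}$, while $\int P_zu_z\,d\Gamma=0$. Hence
$$\hat H([z-h,z+h])\le Ch^{-4}\mathcal E(z).\tag{B.4}$$

*Step 3: the greedy selection.* Suppose that the points chosen so far are within $2h$ of distinct intercepts. Let $n_*$ be the largest size of a remaining subgroup, or $g$ if none remains.

Every admissible $z$ satisfies the condition in (B.2), so the bound (B.4) is $o(n_*)$. Every remaining intercept is admissible. If one remains, (B.3) shows that the maximum is at least $\{1/3-o(1)\}n_*>g/6$. The next point is then within $2h$ of an intercept, which must be a new one. If none remains, the maximum is $o(g)$ and the algorithm stops.

Thus $\hat K=K$ and $|\hat\alpha_k-\alpha_k|\le2h$. The bound for $\hat n_k$ follows from (B.3). □

For the lower bounds, put $L=\ell^2$. Interlaced lattices of atoms are a familiar hard case [16, 17]. We need a version in which no atom is light and the numbers of atoms differ.

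**Lemma 5.** *There are measures $\Gamma_0,\Gamma_1$ on $[-L^3,L^3]$, with equal total mass $o(n)$, spacings at least $1-o(1)$ and different numbers of atoms, such that for $1\le2\pi s^2\le L$,*
$$|(\Gamma_1-\Gamma_0)*\varphi_s(y)|\le CgL^5e^{-2\pi^2s^2}e^{-|y|/L}+\varrho_s(y),\tag{B.5}$$
*where $\|\varrho_s\|_1+\|\varrho_s\|_\infty$ is negligible. They can be chosen in either of two ways.*

*(a) All masses are $\{3+o(1)\}g$.*

*(b) If $g\ll G$, all masses lie in $[2g,G/2]$, and every point of $[-L^3,L^3]$ is within distance 2 of an atom of $\Gamma_0$ of mass at least $cG/L^8$.*

*In particular, $(\Gamma_1-\Gamma_0)*\varphi_s$ is negligible in $L^1$ and in $L^2$ whenever $2\pi s^2\ge L$.*

**Proof.** For $\tau\in(0,1]$ let
$$\vartheta(x)=x+\pi^{-1}\arctan\{\sinh(x/L)/\tau\},\qquad x_k=\vartheta^{-1}(k).$$
Begin with the infinite measures
$$\sum_{k\in\mathbb Z}W(k+\tfrac12)\,\delta_{k+1/2}\qquad\text{and}\qquad\sum_{k\in\mathbb Z}\frac{W(x_k)}{\vartheta'(x_k)}\,\delta_{x_k}.$$

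In case (a), take $\tau=1$ and $W=3g$. Then $\vartheta'=1+O(1/L)$.

In case (b), take $\tau=gL^8/G$ and
$$W(x)=GL^{-4}\prod_{c\in\{\pm1/2,\pm x_1\}}\tanh\{(x-c)/L\}.$$
Here $x_0=0$, $x_k=k-1/2+O(\tau L)$ for $k\ge1$, and $\vartheta'=1+O(\tau L)$ outside $(-1/2,1/2)$. The zeros of $W$ delete two atoms from each measure. The atom at 0 has mass of order $gL$, because $\vartheta'(0)=1+1/(\pi\tau L)$. The other masses lie between $cG/L^8$ and $G/L^4$.

In both cases $W$ is analytic and $\tau|W|\le CgL^4$ on $|\operatorname{Im}z|\le L$. We have
$$e^{2\pi i\vartheta(x)}=-e^{2\pi ix}\Theta(x),\qquad\Theta(z)=\frac{\sinh(z/L)-i\tau}{\sinh(z/L)+i\tau}.$$
By Poisson summation, the difference of the two measures, convolved with $\varphi_s$, equals
$$2\operatorname{Re}\sum_{j\ge1}(-1)^j\int W(x)\varphi_s(y-x)e^{2\pi ijx}\{\Theta(x)^j-1\}\,dx.$$
For $0\le t\le L$ we have $\operatorname{Im}\sinh\{(x+it)/L\}=\cosh(x/L)\sin(t/L)\ge0$. So $\Theta$ is analytic and $|\Theta|\le1$ in this strip.

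Move the integrals to height $t=2\pi s^2$. There
$$|\Theta^j-1|\le j|\Theta-1|\le Cj\tau Le^{-|x|/L},\qquad|\varphi_s(y-x-it)|=e^{2\pi^2s^2}\varphi_s(y-x).$$
Also $\sum_jje^{-2\pi jt}\le Ce^{-4\pi^2s^2}$. This gives the first term of (B.5).

Now keep only the atoms in $[-\lfloor L^3\rfloor,\lfloor L^3\rfloor]$. The second measure keeps one atom more than the first. The discarded atoms pair off, with positions and relative masses differing by $O(e^{-|k|/L})$, so their effect is negligible. Integrating (B.5) at $2\pi s^2=L$ shows that the total masses differ negligibly, and we equalize them by adjusting one atom.

The last assertion follows from (B.5) at $2\pi s^2=L$, since further convolution contracts both norms. □

We complete these blocks to total mass $n$ with a common *background*. Let $N=\lfloor K_n/8\rfloor$, translate $\Gamma_j$ to $[N+1,N+1+2L^3]$, and put mass
$$w(k)=3g+M\cos^2\{\pi k/(2N)\}$$
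at each integer $|k|\le N$. Choose $M$ to make the total mass $n$. By (C4), $M\asymp n/N$ and $3g\le w\le0.81G$ for large $n$. With $\rho(x)=N-|x|$, we have on $[-N,N]$
$$\cos\{\pi x/(2N)\}\ge\rho(x)/N,\qquad w(x)\le3g+Cm\rho(x)^2/N.\tag{B.6}$$

We also embed ordinary regression in (1). Take independent predictors with $v_{jk}=k^{-a}$ for $k\le J$ and $v_{jk}=0$ otherwise. The standardized scores of the first $q$ predictors form $\xi_i\sim N(0,I_D)$, where $D=qJ$. Measure responses in units of $\Delta'$. Then every signal $\xi_i^\top\beta$ with $\|\beta\|_\infty\le\ell T/\sqrt D$ is allowed by (C2), provided that
$$(\Delta'\ell T)^2\le qJ^{-\theta}.\tag{B.7}$$

**Proof of Theorem 1(ii).** We draw the intercepts independently from a $\Delta$-separated distribution with at most $K_n$ atoms and expected counts in $[1.4g,0.9G]$. By Chernoff's inequality, w.h.p. all atoms occur and (C3) holds. It suffices to find two such priors, with different numbers of atoms, whose data laws have total variation distance $o(1)$. The classes grow as $\Delta$ decreases, so three cases cover both assertions.

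*Case 1: $g^2\ll G$ and $\Delta=(1-\delta)\Delta^\circ$.* Take $b=0$ and $N_1=\lceil n/G\rceil$. Let $f_0$ be the response density for equal masses at $\pm\Delta,\dots,\pm N_1\Delta$, and let $f_1=(1-2g/n)f_0+(2g/n)\varphi_\sigma$. Since $f_0\ge N_1^{-1}e^{-\Delta^2/(2\sigma^2)}\varphi_\sigma$,
$$n\chi^2(f_1,f_0)\le8(g^2/G)e^{\Delta^2/(2\sigma^2)}\to0.$$

In the other two cases, use units of $\Delta'=(1+\delta)\Delta$, and put $s=\sigma/\Delta'\asymp\sqrt\ell$ and $\eta=e^{-2\pi^2s^2}$. Let $nf_j$ be $\Gamma_j$ plus the background, convolved with $\varphi_s$.

*Case 2: $G\ll g^2$ and $\Delta=(1-\delta)\Delta^\circ$.* Here $\eta^2\ll G/g^2$. Take $b=0$. Use Lemma 5(b) if $g\ll G$, and Lemma 5(a) otherwise. On the interval carrying the block, $nf_0\ge Gn^{-o(1)}$. Off this interval, $\int|f_1-f_0|$ is negligible. By (B.5),
$$n\int(\sqrt{f_1}-\sqrt{f_0})^2\le n^{o(1)}\eta^2g^2/G+o(1)\to0.$$

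*Case 3: $m\ll d$ and $\Delta=(1-\delta)2\pi\sigma/\sqrt{\log(n/d)}$.* Here $n\eta^2\ll d$. Use Lemma 5(a), $T=\ell$ and $J=\lfloor(q/\ell^4)^{1/\theta}\rfloor$. Then (B.7) holds and $D=dn^{-o(1)}$. Draw $\beta$ uniformly from $\{\pm T/\sqrt D\}^D$. Given $\beta$, the signal $U=\xi_i^\top\beta$ is $N(0,T^2)$, and $\Pr(|U|>L)$ is negligible.

We first bound the information about $\beta$. Let $\rho(y)\ge3L$. By (B.6), for $|\operatorname{Im}z|\le L$,
$$|w(z)-w(y)|\le Cw(y)\{|z-y|/\rho(y)+|z-y|^2/\rho(y)^2\}.$$
If $|U|\le L$, then $nf_j(y-U)$ differs negligibly from $\sum_{k\in\mathbb Z}w(k)\varphi_s(y-U-k)$. Poisson summation and the contour shift of Lemma 5 give
$$nf_j(y-U)=w(y)\{1+O(L/\rho(y)+\eta)\}.$$

Define $\bar w(y)=w(y)$ if $\rho(y)\ge3L$, and $\bar w(y)=mL^6e^{\rho(y)/L^3}$ on the rest of the line. Every atom $x$ has mass at most $CmL^6e^{\rho(x)/L^3}$. So in the second region $nf_j(y-U)\le C\bar w(y)e^{|U|/L^3}$. Using (B.6) in the first region, we obtain
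$$X_j:=\mathrm E\int\frac{\{nf_j(y-U)-\bar w(y)\}^2}{\bar w(y)}\,dy\le X:=C(mL^9+n\eta^2)\ll D.$$

Let $\bar n=\int\bar w\le2n$. Consider the reference law under which $y_i$ has density $\bar w/\bar n$ and is independent of $\xi_i$. The likelihood ratio of one observation to this law has second moment
$$\bar n(X_j+2n-\bar n)/n^2\le1+2X/n.$$
Take at most $n$ observations, each generated with $f_0$ or $f_1$, and let $\beta'$ be a draw from the posterior. Under the reference law, $\beta$ is independent of $\beta'$, and Hoeffding's inequality gives $\Pr(|\beta-\beta'|<T)\le e^{-D/8}$. Under the true law, the Cauchy–Schwarz inequality therefore gives
$$\Pr(|\beta-\beta'|<T)\le e^{X-D/16},\tag{B.8}$$
which is negligible.

Now replace $f_0$ by $f_1$ one observation at a time. The total variation cost of the $i$th replacement is $\frac12\mathrm E\|\Upsilon\|_1$, where $\Upsilon(y)$ is the average of $(f_1-f_0)(y-\xi_i^\top\beta)$ over the posterior given the other observations. Plancherel's identity and integration over $\xi_i$ give
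$$\mathrm E\|\Upsilon\|_2^2=\mathrm E\big\|(f_1-f_0)*\varphi_{|\beta-\beta'|/\sqrt2}\big\|_2^2.$$
When $|\beta-\beta'|\ge T$, the norm is negligible by Lemma 5, because $T^2=L$. Otherwise it is bounded, and (B.8) applies.

Finally, $\|\Upsilon\|_1\le\sqrt{6n}\,\|\Upsilon\|_2+\int_{|y|>3n}|\Upsilon|$, and the last term has negligible mean. The total cost of the $n$ replacements is negligible. □

## Appendix C. Proof of Theorem 2

**Proof of (i).** Compute the slope estimator for each of the three cyclic orderings of the folds. Each subject then has a residual $r_i$ that is conditionally $N(\mu_i,s^2)$, with $s$ depending on its fold.

With $\hat b$ and small $\iota$, Lemma 2 gives $s\le n^{\delta/2}B$. With $\tilde b$ and $\Delta\ge\ell$, Lemma 4 gives $s\le2\sigma$. In either case, w.h.p. $\max_i|r_i-\mu_i|<\Delta/4$. Cutting the sorted residuals at the gaps longer than $\Delta/2$ recovers the partition. □

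**Proof of (ii).** We hide the secret of (C5) inside the posterior uncertainty about the slope. Splitting a Gaussian in this way is an idea from work on learning with errors under leakage [2, 10]. Regression with integer noise is studied in [1].

*Step 1: two priors.* We may take $\delta$ small and $\Delta=n^{-\delta}B\ge1$. Use units of $\Delta'=2\Delta$, and put $s=\sigma/\Delta'\ge1/n$. Given the dimension $k$ in (C5), let
$$n=\lceil k^{1/\iota}\rceil,\qquad T=k,\qquad J=\lceil mT^3/q\rceil,\qquad D=qJ,\qquad R=\lceil LT\rceil.$$
Then $D\ge mT^3$ and $qJ^{-\theta}\ge B^2(2T^3)^{-\theta}$. For small $\iota$, (B.7) holds and $R^2\le N$. Draw $\beta\sim N(0,T^2I_D/D)$, which satisfies (C2) w.h.p.

For $j\in\{0,1\}$, generate each intercept as follows. Use the translated block $\Gamma_j$ of Lemma 5(a), and now choose $M$ so that its mass plus $\int_{-N}^Nw$ equals $n$.

- With probability $\Gamma_j(\mathbb R)/n$, draw $\mu_i$ from the block.
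- Otherwise draw $c_i$ with density proportional to $w$ on $[-N,N]$. If $\rho(c_i)<R$, set $\mu_i=\lfloor c_i\rfloor$.
- If $\rho(c_i)\ge R$, set $\tau_i=\rho(c_i)/L\ge T$ and $\mu_i=\lfloor c_i+\tau_iZ_i\rfloor$.

Call the subjects of the last kind *smooth* and the others *rough*.

We check (C3). Except with negligible probability, $|\tau_iZ_i|\le\rho(c_i)/\ell$. Over this distance $\rho$ and $w$ change by factors $1+O(1/\ell)$. So on $(-N,N)$ the intensity of the smooth values before rounding is
$$w(x)\big[\Pr\{|x+\rho(x)Z/L|\le N-R\}+o(1)\big],$$
and the mass outside is negligible.

Where $\rho(x)\ge R$, the total intensity lies between $\{1/2-o(1)\}w(x)$ and $\{1+o(1)\}w(x)$. Where $0<\rho(x)<R$, it lies between $w(x)$ and $\{3/2+o(1)\}w(x)$, and there $w(x)=3g+o(G)$. All expected counts therefore lie in $[1.4g,0.9G]$.

W.h.p. (C3) holds and $K$ equals a deterministic number $K^{(j)}$, with $K^{(0)}\ne K^{(1)}$. Let $\mathbb P_j$ be the resulting law of the data.

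*Step 2: a Gaussian posterior.* Define
$$\tilde y_i=\xi_i^\top\beta\quad\text{for rough }i,\qquad\tilde y_i=\xi_i^\top\beta+c_i+\tau_iZ_i\quad\text{for smooth }i.$$
Let $\mathcal I$ consist of all $\xi_i$ and $\tilde y_i$, the types of the subjects, the $c_i$ and the rough intercepts.

Given $\mathcal I$, the vector $\beta$ has a Gaussian law $N(\bar\beta,S)$ that is computable in polynomial time. The matrix $S$ is supported on the orthogonal complement $E_0$ of the rough $\xi_i$. On $E_0$ it is the inverse of the compression of
$$DT^{-2}I+\sum_{i\text{ smooth}}\tau_i^{-2}\xi_i\xi_i^\top.$$
By (B.6) and Chernoff's inequality, except with negligible probability there are at most $Cm(R+L^3)\le D/2$ rough subjects, and $\sum_i\tau_i^{-2}\le CL^2m\le D/T^2$.

Chevet's inequality and Gaussian concentration bound the norm of the matrix with rows $\xi_i^\top/\tau_i$ by $(\sum_i\tau_i^{-2})^{1/2}+2\sqrt D/T$, with probability at least $1-e^{-D/2}$. Hence, except with negligible probability,
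$$\dim E_0\ge D/2,\qquad S\succeq c\,(T^2/D)P_{E_0},\tag{C.1}$$
where $P_{E_0}$ is the orthogonal projection on $E_0$.

*Step 3: the reduction.* Take $n$ samples from (C5), with noise standard deviation $s_0\le n^{-3}$. Pad the vectors with independent normal coordinates to dimension $D_1=\lfloor D/2\rfloor$, and apply a common uniform rotation. The secret $\omega$ becomes uniform on the sphere of radius $\sqrt k$ in $\mathbb R^{D_1}$, independently of the vectors. Given $j$, proceed as follows, with arbitrary output if (C.1) fails.

1. Draw the types, the $c_i$, and the rough $\mu_i$ and $\xi_i$. Identify $\mathbb R^{D_1}$ with a subspace $E\subset E_0$.
2. For smooth $i$, use the $i$th given vector as the $E$-component of $\xi_i$, and draw the orthogonal component afresh.
3. Draw $\beta$ from its prior, generate the $\tilde y_i$, and compute $\bar\beta$ and $S$.
4. Using fresh randomness, draw $\beta_*\sim N(\bar\beta,\,S-kD_1^{-1}P_E)$.
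5. Writing $\operatorname{frac}$ for the fractional part, output the $\xi_i$ and
$$y_i=\begin{cases}\tilde y_i+\mu_i+sZ_i',&i\text{ rough},\\ \tilde y_i-\operatorname{frac}(\tilde y_i-\xi_i^\top\beta_*-z_i)+(s^2-s_0^2)^{1/2}Z_i',&i\text{ smooth}.\end{cases}$$

Since $k=o(T^2)$, the covariance in item 4 still satisfies (C.1), with a smaller constant.

*Step 4: the planted case.* Let $\omega'=\omega\chi/\sqrt{D_1}$, where $\chi^2$ is an independent chi-squared variable with $D_1$ degrees of freedom. Given $\mathcal I$, the vector $\omega'$ is $N(0,kD_1^{-1}P_E)$. So $\beta_*+\omega'$ has exactly the posterior law.

Moreover $\mathrm E|\omega-\omega'|\le C\sqrt{k/D}$. Put $\beta^\dagger=\beta_*+\omega$. By the lower bound on the covariance of $\beta_*$, the laws of $(\mathcal I,\beta^\dagger)$ and $(\mathcal I,\beta)$ are within $C\sqrt k/T+o(1)=o(1)$ in total variation.

For smooth $i$, let $\tilde\mu_i=\tilde y_i-\xi_i^\top\beta^\dagger$. The output is
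$$y_i=\xi_i^\top\beta^\dagger+\lfloor\tilde\mu_i-e_i\rfloor+e_i+(s^2-s_0^2)^{1/2}Z_i',$$
and the $e_i$ are independent of $(\mathcal I,\beta^\dagger)$. Replace $\beta^\dagger$ by $\beta$, at a cost $o(1)$. Then $\tilde\mu_i=c_i+\tau_iZ_i$, and $\lfloor\tilde\mu_i-e_i\rfloor=\lfloor\tilde\mu_i\rfloor$ for all $i$ with probability $1-O(ns_0)$. The output law is therefore within $o(1)$ of $\mathbb P_j$.

*Step 5: the null case.* The fractional parts are now independent uniform variables. Up to the failure of (C.1), the output has a law $\mathbb Q_j$ under which $y_i$ equals $\xi_i^\top\beta$ plus independent, identically distributed errors. The error densities for $j=1$ and $j=0$ differ by $n^{-1}(\Gamma_1-\Gamma_0)*\varphi_s$.

Pass from $\mathbb Q_0$ to $\mathbb Q_1$ one subject at a time. For subject $i$, condition on $\xi_i$, on the information $\mathcal I$ of the other subjects, and on their uniform variables and added noise. This determines their observations.

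Conditionally, $\xi_i^\top\beta$ is Gaussian with variance $\xi_i^\top S\xi_i$, where $S$ is computed from the other subjects. By (C.1), this variance is at least $cT^2\ge L$, except with negligible probability. Lemma 5 shows that the replacement has negligible cost. Hence the total variation distance between $\mathbb Q_0$ and $\mathbb Q_1$ is $o(1)$.

*Step 6: conclusion.* Suppose that a polynomial-time $\hat K$ has maximal error probability at most $1/2-c$ for all large $n$. Choose $j\in\{0,1\}$ uniformly, run the reduction, embed its output in (1), and declare the input planted if $\hat K=K^{(j)}$.

By Step 4, this happens with probability at least $1/2+c-o(1)$ in the planted case. By Step 5, it happens with probability at most $1/2+o(1)$ in the null case. The running time is polynomial in $k$, which contradicts (C5). □

## References

[1] J. Bootle, C. Delaplace, T. Espitau, P.-A. Fouque, M. Tibouchi, LWE without modular reduction and improved side-channel attacks against BLISS, in: ASIACRYPT, 2018.

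[2] Z. Brakerski, N. Döttling, Hardness of LWE on general entropic distributions, in: EUROCRYPT, 2020.

[3] J. Bruna, O. Regev, M.J. Song, Y. Tang, Continuous LWE, in: STOC, 2021.

[4] Y. de Castro, F. Gamboa, Exact reconstruction using Beurling minimal extrapolation, J. Math. Anal. Appl. 395 (2012) 336–354.

[5] I. Diakonikolas, C. Gao, D.M. Kane, J. Lafferty, A. Pensia, Information-computation tradeoffs for noiseless linear regression with oblivious contamination, 2025, arXiv:2510.10665.

[6] T. d'Orsi, G. Novikov, D. Steurer, Consistent regression when oblivious outliers overwhelm, in: ICML, 2021.

[7] É. Gassiat, Z. Naulet, Minimax estimation of the order of separated Gaussian location mixtures, 2026, arXiv:2612.04129.

[8] P. Hall, J.L. Horowitz, Methodology and convergence rates for functional linear regression, Ann. Statist. 35 (2007) 70–91.

[9] L.A. Jaeckel, Estimating regression coefficients by minimizing the dispersion of the residuals, Ann. Math. Statist. 43 (1972) 1449–1458.

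[10] D. Kim, D. Lee, J. Seo, Y. Song, Toward practical lattice-based proof of knowledge from Hint-MLWE, in: CRYPTO, 2023.

[11] V. Koltchinskii, K. Lounici, Concentration inequalities and moment bounds for sample covariance operators, Bernoulli 23 (2017) 110–133.

[12] D. Kong, K. Xue, F. Yao, H.H. Zhang, Partially functional linear regression in high dimensions, Biometrika 103 (2016) 147–159.

[13] B.G. Lindsay, Moment matrices: applications in mixtures, Ann. Statist. 17 (1989) 722–740.

[14] X. Liu, H. Zhang, Model selection and parameter estimation of one-dimensional Gaussian mixture models, 2024, arXiv:2404.12613.

[15] S. Ma, J. Huang, A concave pairwise fusion approach to subgroup analysis, J. Amer. Statist. Assoc. 112 (2017) 410–423.

[16] A. Moitra, Super-resolution, extremal functions and the condition number of Vandermonde matrices, in: STOC, 2015.

[17] A. Moitra, G. Valiant, Settling the polynomial learnability of mixtures of Gaussians, in: FOCS, 2010.

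[18] H.L. Montgomery, R.C. Vaughan, Hilbert's inequality, J. London Math. Soc. (2) 8 (1974) 73–82.

[19] M. Qiao, G. Guruganesh, A.S. Rawat, A. Dubey, M. Zaheer, A Fourier approach to mixture learning, 2022, arXiv:2210.02415.

[20] C. Thrampoulidis, S. Oymak, B. Hassibi, Regularized linear regression: a precise analysis of the estimation error, in: COLT, 2015.

[21] L. Wang, B. Peng, J. Bradic, R. Li, Y. Wu, A tuning-free robust and efficient approach to high-dimensional regression, J. Amer. Statist. Assoc. 115 (2020) 1700–1714.

[22] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, Ann. Statist. 13 (1985) 768–774.

[23] X. Zhang, Q. Zhang, S. Ma, K. Fang, Subgroup analysis for high-dimensional functional regression, J. Multivariate Anal. 192 (2022) 105100.
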